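# Exponential Convergence and Heisenberg Scaling of the Particle Guess Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The particle guess heuristic is a standard query rule in Bayesian Hamiltonian learning: draw two hypotheses from the posterior, and run an experiment whose duration is the inverse of their distance. We give what are, to our knowledge, the first convergence rates for this rule. For spin precession and for Ising models on trees, with $d$ parameters and a uniform prior, the median error after $n$ experiments is $e^{-\Theta(n/d)}$, and the error after total evolution time $T$ is $O(1/T)$ in probability. Exponential convergence and $1/T$ scaling extend to every identifiable commuting family once the durations are shortened by a constant factor.

## 1 Introduction

Active learners with provable rates usually follow a schedule that was designed together with its analysis. A Bayesian learner can instead let its posterior choose the queries. This approach is common in *Hamiltonian learning*, where the goal is to estimate the parameters of a quantum system by letting it evolve for a chosen time and then measuring it. Longer experiments resolve finer differences, but their outcomes are periodic in the parameters and are therefore more ambiguous.

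Wiebe, Granade, Ferrie and Cory (2014) proposed a simple way to balance these effects, the *particle guess heuristic* (PGH). It draws $x$ and $x'$ from the posterior and tests the system against $x$ for time $1/\|x-x'\|$. In their simulations the error fell exponentially in the number of experiments, with an exponent roughly inversely proportional to the number of parameters. Versions of the rule have since been used in the laboratory (Wang et al., 2017; Santagati et al., 2019) and in standard software (Granade et al., 2017).

The existing explanations of this behavior approximate the posterior by a Gaussian (Ferrie et al., 2013; Wiebe et al., 2014). That approximation removes the main difficulty, since a periodic likelihood can leave mass on many distant aliases of the truth. The optimal error $O(1/T)$ in total time $T$, known as the *Heisenberg limit*, has been proved for other algorithms, such as those with prescribed geometric schedules (Higgins et al., 2009; Kimmel et al., 2015; Huang et al., 2023). We know of no proof that PGH converges at any rate.

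In this work we analyze PGH with the exact posterior. For the single-spin and Ising chain models of Wiebe et al. (2014), we show that the unmodified rule converges exponentially, that its exponent has order exactly $1/d$, and that it attains the Heisenberg limit. Our potential function is the average diameter of Tosh and Dasgupta (2017), in the form given by Tosh and Hsu (2020), who allow an arbitrary distance and track its expected decrease under noisy responses. We use one such potential for every length scale.

### 1.1 Paper organization

Section 2 describes the learning problem and the heuristic. Section 3 defines the potentials and bounds their decrease in one round. Section 4 gives the convergence rates and lower bounds. Section 5 treats general commuting Hamiltonians. All proofs are in the appendix.

## 2 Bayesian Hamiltonian learning

Throughout, $\|\cdot\|$ is the Euclidean norm and $B(z,\rho)$ is a closed ball. We identify a distribution $\mu$ with its density and write $\mu h=\int h\,d\mu$. Except in Section 5 and Appendix C, the symbols $c,C$ denote positive absolute constants that may change from line to line.

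### 2.1 Echo experiments

The unknown parameter $\theta\in[0,1]^d$ is drawn from a prior $\mu_0$. An experiment consists of a guess $x\in\mathbb R^d$ and a time $t>0$. It returns $Y\in\{0,1\}^d$, whose bits are independent given $\theta$, with
$$\Pr(Y_j=1\mid\theta)=\sin^2\big(t(\theta_j-x_j)\big).\tag{1}$$
Physically, one prepares a state, applies $e^{iH(x)t}e^{-iH(\theta)t}$, and measures. Two examples follow.

- **Spin precession.** Take $H(\theta)=\sum_j\theta_jZ_j$, prepare each spin in $|+\rangle$, and measure in the $X$ basis. The case $d=1$ is frequency estimation.
- **Ising chains and trees.** Take $H(\theta)=\sum_{e=ab}\theta_eZ_aZ_b$ on a tree with $d$ edges, with the same preparation and measurement. The evolution is $\prod_e(\cos u_e-i\sin u_e\,Z_aZ_b)$, where $u=t(\theta-x)$. Different sets of edges flip different sets of spins, so the outcome determines a set of edges whose indicator has law (1).

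Let $V_j(\mu)$ be the total variation of the distributional derivative $\partial_j\mu$ on $\mathbb R^d$. We call $V(\mu)=\sum_jV_j(\mu)$ the *roughness* of $\mu$.

**Assumption 1.** The prior is a density on $[0,1]^d$ with $M:=V(\mu_0)<\infty$.

Every such prior has $M\ge2d$, with equality for the uniform prior. The coordinates need not be independent.

### 2.2 The heuristic

Fix $\gamma\in[1/2,1]$. The original rule has $\gamma=1$. The value $1/2$ covers the convention in which a spin has Hamiltonian $\theta Z/2$.

> **Algorithm 1: PGH.** For $n=0,1,2,\dots$:
> 1. Draw $x,x'$ independently from $\mu_n$ and set $t=\gamma/\|x-x'\|$.
> 2. Perform the experiment $(x,t)$ and receive $Y$.
> 3. Set $\mu_{n+1}(\theta)\propto\mu_n(\theta)\Pr(Y\mid\theta,x,t)$.

Let $\mathcal F_n$ be generated by the draws and outcomes of the first $n$ rounds, and let $T_n$ be the sum of their times. When the learner stops, it outputs a fresh draw $\hat\theta$ from its posterior.

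## 3 Average diameter across scales

For $s\in\mathbb R$ and $r=e^{-s}$, define
$$\Delta_s(\theta,\theta')=\frac12\Big(1-e^{-\|\theta-\theta'\|^2/r^2}\Big)+\frac1{2d}\sum_{j=1}^d\min\Big\{1,\frac{|\theta_j-\theta'_j|}{r}\Big\}.$$
This distance detects whether two points are more than $r$ apart:
$$0.3\cdot\mathbf 1[\|\theta-\theta'\|\ge r]\ \le\ \Delta_s(\theta,\theta')\ \le\ \min\{1,\|\theta-\theta'\|/r\}.\tag{2}$$
Let $\mu^+$ be the posterior after one round of PGH started from $\mu$. The *average diameter* and the *gain* at scale $s$ are
$$\Phi_s(\mu)=\mathbb E_{\theta,\theta'\sim\mu}\,\Delta_s(\theta,\theta'),\qquad G_s(\mu)=\Phi_s(\mu)-\mathbb E\,\Phi_s(\mu^+).$$

Concave measures of uncertainty decrease on average under Bayesian updates (DeGroot, 1962; Bect et al., 2019). For $\Phi_s$ the decrease can be bounded using the test functions $h_z(\theta)=e^{-\|\theta-z\|^2/r^2}$ and $I_{j,a}(\theta)=\mathbf 1[a\le\theta_j\le a+r]$.

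**Lemma 1.** *For every fixed experiment, the expected decrease of $\Phi_s$ is at least*
$$\frac12\sup_z\mathbb E(\mu^+h_z-\mu h_z)^2+\frac1{2dr}\sum_j\int\mathbb E(\mu^+I_{j,a}-\mu I_{j,a})^2\,da.$$

In particular, $\Phi_s(\mu_n)$ is a supermartingale with values in $[0,1]$. Each scale therefore has a limited amount of gain to give. For every stopping time $\alpha$, on $\{\alpha<\infty\}$,
$$\mathbb E\Big[\sum_{n\ge\alpha}G_s(\mu_n)\,\Big|\,\mathcal F_\alpha\Big]\le\Phi_s(\mu_\alpha)\le1.\tag{3}$$

In the rest of this section, $\mu$ is any compactly supported density of finite roughness.

### 3.1 Roughness of the posterior

Fine structure in the posterior has to be paid for with evolution time. In turn, a posterior of limited roughness makes the time $\gamma/\|x-x'\|$ random enough to cancel rapid oscillations.

**Lemma 2.**

- *(a) The $j$-th marginal density of $\mu$ is at most $V_j(\mu)/2$. Hence every ball of radius $\rho$ has mass at most $V(\mu)\rho$.*
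- *(b) For every experiment $(x,t)$, we have $\mathbb E\,V_j(\mu^+)\le V_j(\mu)+2t$.*
- *(c) For every convex $Q\subseteq B(x,\rho)$ and every $\nu\ne0$,*
$$\Big|\int_Q\cos\frac{\nu}{\|x'-x\|}\,\mu(dx')\Big|\le\frac{V(\mu)\rho^2+(d+1)\rho}{|\nu|}.$$

### 3.2 Progress in every round

Analyses of posterior sampling often rest on a constant information gain per query (Freund et al., 1997). That route is problematic here. If the posterior is spread over $k$ distance scales around $x$, then $\theta$ lies at the same scale as $x'$ with probability only about $1/k$, and periodicity can make the other values of $\theta$ look like $x$.

However, the rare informative outcome moves mass at about $k$ scales at once. Adding the gains over scales almost cancels the loss. Write $L(y)=\log(2+\max\{0,\log y\})$.

**Lemma 3.** *Suppose $V\ge V(\mu)$ and some ball of radius $R$ has mass at least $7/8$. Then*
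$$\int_{\{s:\ c/V\le e^{-s}\le3R\}}\big(d+L(Ve^{-s})^4\big)\,G_s(\mu)\,ds\ \ge\ c.$$

### 3.3 Ruling out aliases

Lemma 3 does not control evolution time. PGH might keep refining one narrow mode, at rapidly growing cost, while distant modes survive. The next lemma shows that such a posterior has a very large gain. Set $\beta=1/2000$.

**Lemma 4.** *Let $V\ge V(\mu)$, $w\ge\max\{d,C\}$ and $q=w^{-4\beta}$. Suppose that, for some $z$,*
$$\mu\big(B(z,e^{\sqrt w}/V)\big)\ge q\quad\text{and}\quad\mu\big(B(z,e^{w/4}/V)\big)\le1-q.$$
*Then*
$$\int_{\{s:\ e^{\sqrt w}\le Ve^{-s}\le e^{w/4}\}}G_s(\mu)\,ds\ \ge\ w^{0.49}/d^3.$$

The idea is to consider rounds in which $x$ and $x'$ fall on opposite sides of the narrow mode. That mode then predicts a biased bit. By Lemma 2(c), distant hypotheses predict an almost fair bit on average.

## 4 Theoretical guarantees

Assumption 1 is in force from now on.

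### 4.1 Time cannot outrun accuracy

Put $U_n=V(\mu_n)+T_n$, and define the stopping times
$$N(b)=\inf\{n:U_n>e^b\},\qquad\zeta(s,w)=\inf\{n:\Phi_s(\mu_n)\le w^{-\beta}\}.$$
The following lemma says that scale $s$ is usually resolved before time or roughness gets $w$ scales ahead of it. The bound does not depend on $s$.

**Lemma 5.** *If $w\ge M^C$ and $e^{s+w}\ge M$, then $\Pr\big(\zeta(s,w)\ge N(s+w)\big)\le Cw^{-\beta}$.*

### 4.2 Convergence rates

We can now bound both resources in a single run.

**Theorem 6.** *Let $\delta\in(0,1)$, $0<\epsilon\le\sqrt d$ and $K=\exp\big((M/\delta)^C\big)$. Choose limits*
$$\bar n\ \ge\ C\Big(d+\log^4\frac M\delta\Big)\log\frac2\delta\,\log\frac K\epsilon,\qquad\bar T\ \ge\ \frac K\epsilon,$$
*at most one of which is infinite. Stop PGH after $\bar n$ experiments, or just before its total time would exceed $\bar T$, whichever comes first. Then $\|\hat\theta-\theta\|\le\epsilon$ with probability at least $1-\delta$.*

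**Corollary 7.** *Under the uniform prior, each of the following holds with probability at least $1-\delta$.*

- *(a) After $n$ experiments, the error is at most $Ke^{-c_\delta n/d}$, where $c_\delta>0$ depends only on $\delta$.*
- *(b) With a time budget $\bar T$, the error is at most $K/\bar T$.*

These results have three limitations.

- (i) The constant $K$ is independent of the accuracy, but it is exponential in a high power of $M/\delta$. We do not prove a polynomial bound on it.
- (ii) The guarantees hold in probability. Some restriction of this kind is needed: for $d=1$ and the uniform prior, the first proposed time already has infinite expectation.
- (iii) We use the exact posterior and the ideal likelihood (1). Particle approximations and readout errors are not covered.

### 4.3 Lower bounds

Both rates in Corollary 7 are sharp. Part (a) below is specific to PGH. Part (b) is a form of the familiar Heisenberg bound, included for completeness.

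**Theorem 8.** *Let the prior be uniform, and let $\hat\theta$ be any estimator.*

- *(a) After $n$ rounds of PGH, $\Pr(\|\hat\theta-\theta\|\le\epsilon)\le C\epsilon\,e^{Cn/d}$.*
- *(b) After any adaptive sequence of experiments (1) with total time at most $\bar T$, $\Pr(\|\hat\theta-\theta\|\le\epsilon)\le2\epsilon(1+\bar T)$.*

Thus the median error of PGH is $e^{-\Theta(n/d)}$ as $n\to\infty$, with absolute constants in the exponent.

## 5 General commuting Hamiltonians

Let $H(\theta)=\sum_j\theta_jH_j$, where the $H_j$ are commuting Hermitian matrices. An experiment prepares a fixed state $\psi$, applies $e^{iH(x)t}e^{-iH(\theta)t}$, and performs a fixed projective measurement that has $|\psi\rangle\langle\psi|$ among its projectors. We denote the corresponding outcome by $0$.

Call the family *identifiable* if $\psi$ is not an eigenvector of $H(v)$ for any $v\ne0$. This condition is necessary, since otherwise no experiment distinguishes $\theta$ from its translates along $v$. It holds for the Ising model on every simple graph, including the complete graph, when all spins start in $|+\rangle$.

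**Theorem 9.** *For every identifiable family there is $\gamma_0>0$ such that Theorem 6 holds for each $\gamma\in(0,\gamma_0]$, with $C$ depending on the family and on $\gamma$.*

We leave open whether $\gamma=1$ suffices on graphs with cycles.

## Appendix A: Proofs from Section 3

### A.1 Proof of Lemma 1

Let $m_\mu=\int h_\theta\,\mu(d\theta)$, viewed in the reproducing kernel Hilbert space of the Gaussian kernel. Then
$$\Phi_s(\mu)=1-\frac12\|m_\mu\|^2-\frac1{2dr}\sum_j\int(\mu I_{j,a})^2\,da.$$
For a fixed experiment, $\mathbb E\mu^+=\mu$. The expected increase of each square therefore equals the expected squared increment. Since $h_z$ has norm one, $\|m_{\mu^+}-m_\mu\|\ge|\mu^+h_z-\mu h_z|$. ∎

We apply Lemma 1 through two inequalities for a bounded function $h$. First, fix an experiment and an event $\mathcal O$ about its outcome, of probability $p$. Jensen's inequality gives
$$\mathbb E(\mu^+h-\mu h)^2\ge p\,\big(\mathbb E[h(\theta)\mid\mathcal O]-\mu h\big)^2.\tag{4}$$
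Second, let $\mathcal E$ be an event about $(x,x')$, and let $S$ be a function of $Y$ with $|S|\le1$. Since $\theta$ is independent of $\mathcal E$, we have $\operatorname{Cov}(h(\theta),S\mid\mathcal E)=\mathbb E[(\mu^+h-\mu h)S\mid\mathcal E]$. Averaging over the whole round,
$$\mathbb E(\mu^+h-\mu h)^2\ge\Pr(\mathcal E)\operatorname{Cov}(h(\theta),S\mid\mathcal E)^2.\tag{5}$$

### A.2 Proof of Lemma 2

(a) The marginal density is integrable on $\mathbb R$ and has variation at most $V_j(\mu)$. Its essential supremum is at most half its variation.

(b) Let $\ell_y(\theta)$ be the likelihood of outcome $y$. Then $\sum_y\ell_y=1$ and $\sum_y|\partial_j\ell_y|\le2t$. By the product rule,
$$\mathbb E\,V_j(\mu^+)=\sum_yV_j(\mu\ell_y)\le V_j(\mu)+2t,$$
where $\mu\ell_y$ here denotes the pointwise product.

(c) Write $D=\|x'-x\|$ and $F(x')=\nu^{-1}D\sin(\nu/D)\,(x'-x)$. This field is locally Lipschitz, satisfies $\|F\|\le\rho^2/|\nu|$ on $B(x,\rho)$, and has
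$$\operatorname{div}F=(d+1)\nu^{-1}D\sin(\nu/D)-\cos(\nu/D).$$
Every line meets $Q$ in an interval, and restricting a nonnegative integrable function to an interval does not increase its variation. Hence the restriction of $\mu$ to $Q$ has roughness at most $V(\mu)$. Integration by parts gives $|\int_Q\operatorname{div}F\,d\mu|\le V(\mu)\rho^2/|\nu|$, and the claim follows. ∎

### A.3 Proof of Lemma 3

For $k=1,2,3$, let $B_k$ be a smallest ball of mass $k/4$, and let $\rho_k$ be its radius. Since $\mu$ has a density, every ball of radius $\rho_k$ has mass at most $k/4$. Also $1/(4V)\le\rho_1\le\rho_2\le\rho_3\le R$. Let $A_0=2^{i_0}$, where $i_0$ is a large absolute constant fixed in Case 2.

**Case 1: $\rho_3\le e^{A_0}\rho_1$.** Let $v_j$ be the variance of $\theta_j$ conditional on $B_2$. The ball of radius $\rho_1$ around the conditional mean holds at most half of the mass of $B_2$, so
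$$\sum_jv_j\ge\rho_1^2/2.$$
The conditional marginal densities are at most $V$, so $c/V\le\sqrt{v_j}\le\rho_2$.

By Chebyshev's inequality and the pigeonhole principle, some interval $J_j$ of length $\sqrt{v_j}/100$ satisfies $\mu(B_2\cap\{\theta_j\in J_j\})\ge c$. Consider the event
$$\mathcal E_j=\{x\in B_2,\ x_j\in J_j,\ x'\in B_3,\ \|x-x'\|\ge\rho_2\}.$$
Given $x$, the conditions on $x'$ have probability at least $3/4-1/2$. Thus $\Pr(\mathcal E_j)\ge c$. The balls $B_2$ and $B_3$ intersect, so $1/(8\rho_3)\le t\le1/\rho_2$ on $\mathcal E_j$.

Fix an experiment in $\mathcal E_j$. For $\theta\in B_2$ we have $|t(\theta_j-x_j)|\le2$. Since $\sin^2u\ge u^2/5$ on $[-2,2]$,
$$p:=\Pr(Y_j=1)\ge t^2v_j/10.$$
Take $r\in[\sqrt{v_j}/50,\sqrt{v_j}/5]$. The values $a$ with $J_j\subseteq[a,a+r]$ have measure at least $r/2$, and each has $\mu I_{j,a}\ge c$. If $I_{j,a}(\theta)=1$, then $\Pr(Y_j=1\mid\theta)\le t^2r^2\le p/2$. Observing $Y_j=1$ therefore at least halves $\mu I_{j,a}$. By (4),
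$$\mathbb E(\mu^+I_{j,a}-\mu I_{j,a})^2\ge cp\ge cv_j/\rho_3^2.$$
Integrate the $j$-th term of Lemma 1 over these scales and sum over $j$. This gives $\int G_s\,ds\ge c\sum_jv_j/(d\rho_3^2)\ge c/d$ over the stated range.

**Case 2: $\rho_3>e^{A_0}\rho_1$.** Let $z$ be the center of $B_1$, and put $\phi(\theta)=\log(\|\theta-z\|/\rho_1)$. The given ball of radius $R$ meets $B_1$, so $\mu(B(z,3R))\ge7/8$. Also $\mu(\phi\le A_0)\le3/4$. Hence for some $i\ge i_0$ and $A=2^i$,
$$\mu\big(B(z,3R)\cap\{A<\phi\le2A\}\big)\ge\frac1{8i^2}.$$
In particular $e^A\rho_1\le3R$.

Split $\{A<\phi\le2A\}$ into $10A$ shells of width $0.1$ in $\phi$. Call a shell heavy if its mass is at least $1/(160i^2A)$. Heavy shells have total mass at least $1/(16i^2)$. So with probability at least $1/(64i^2)$, we have $x\in B_1$ and $x'$ in a heavy shell. Fix such an experiment.

If $\theta$ lies in the same shell as $x'$, then $u=t(\theta-x)$ has $0.4\le\|u\|\le1.2$ for large $i_0$. In that case $\Pr(Y=0\mid\theta)\le e^{-\|u\|^2/5}\le1-c$. It follows that
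$$p:=\Pr(Y\ne0)\ge c/(i^2A).$$
Take $r\in[e^{A/4}\rho_1,e^{A/2}\rho_1]$. Then $\mu h_z\ge1/(4e)$. On the other hand, $\Pr(Y\ne0\mid\theta)\le t^2\|\theta-x\|^2$ for every $\theta$, and $t\le2e^{-A}/\rho_1$. Therefore
$$\mathbb E[h_z(\theta)\mid Y\ne0]\le\frac{t^2}{p}\sup_{y\ge0}e^{-y^2/r^2}(y+\rho_1)^2\le\frac{3t^2r^2}{p}\le Ci^2Ae^{-A}.$$
Choose $i_0$ so that this is at most $1/(8e)$ for all $i\ge i_0$. By (4) and Lemma 1, $G_s\ge c/(i^4A)$ on an interval of scales of length $A/4$. On that interval $Vr\ge e^{A/4}/4$, so $L(Vr)\ge ci$. The weighted integral is at least $c$. ∎

### A.4 Proof of Lemma 4

*Isolating a mode.* Consider the radii $\exp(5^i\sqrt w)/V$ for $0\le i\le k$, where $k=\lfloor\log_5(\sqrt w/4)\rfloor$. For large $w$ we have $1.01^k\ge cw^{0.003}>1/q$. The mass around $z$ cannot grow by a factor $1.01$ at each of these $k$ steps. So there is $\lambda$ with $\sqrt w\le\lambda\le w/20$ such that
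$$B=B(z,e^\lambda/V),\qquad B'=B(z,e^{5\lambda}/V)$$
satisfy $m:=\mu(B)\ge q$ and $\mu(B')\le1.01m$.

Fix $r\in[e^{3\lambda}/V,e^{4\lambda}/V]$ and write $h=h_z$. Outside $B'\setminus B$ we have $|h-\mathbf 1_B|\le e^{-4\lambda}$. Thus
$$\mu|h-\mathbf 1_B|\le0.02m.\tag{6}$$
Mass at least $q$ lies outside $B'$, and $e^\lambda\ge\sqrt d$. Hence some coordinate $j$ satisfies
$$\mu(|\theta_j-z_j|>r)\ge q/d.\tag{7}$$

Let $b_-$ and $b_+$ be the $0.01$ and $0.99$ quantiles of $\theta_j$ conditional on $B$. Put $B_-=B\cap\{\theta_j\le b_-\}$ and $B_+=B\cap\{\theta_j\ge b_+\}$. Let $\mathcal E$ be the event that one of $x,x'$ lies in $B_-$ and the other in $B_+$. Then $\Pr(\mathcal E)\ge cq^2$. Define $S=(-1)^{Y_j}$ and
$$g(\theta)=\mathbb E[S\mid\theta,\mathcal E]=\mathbb E\big[\cos\big(2t(\theta_j-x_j)\big)\mid\mathcal E\big].$$

*Nearby points.* Exchanging $x$ and $x'$ preserves both $\mathcal E$ and $t$. Averaging over the two orders gives
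$$g(\theta)=\mathbb E\big[\cos\big(t(x_j-x'_j)\big)\cos\big(t(2\theta_j-x_j-x'_j)\big)\mid\mathcal E\big].$$
If $\theta_j\in[b_-,b_+]$, both arguments lie in $[-1,1]$, so $g(\theta)\ge\cos^21>0.29$. Hence $\int_Bg\,d\mu\ge0.26m$. With (6), this gives
$$\mu(hg)\ge0.23\,\mu h.\tag{8}$$

*Distant points.* Suppose $|\theta_j-z_j|\ge r/4$. Given $x$ and $\mathcal E$, the point $x'$ is drawn from $\mu$ conditioned on $B_-$ or $B_+$. This set is convex, has mass $m/100$, and lies within $2e^\lambda/V$ of $x$. Apply Lemma 2(c) with $\nu=2\gamma(\theta_j-x_j)$, for which $|\nu|\ge r/8$. For large $w$,
$$|g(\theta)|\le Cde^{-\lambda}/q\le0.03.\tag{9}$$

*The gain.* If $\mu g\le0.13$, then (8) gives $\operatorname{Cov}(h,S\mid\mathcal E)\ge0.1\,\mu h\ge cq$. If $\mu g>0.13$, consider the values $a$ for which $z_j$ lies in the middle half of $[a,a+r]$. They have measure $r/2$, and (7) and (9) give
$$\operatorname{Cov}(1-I_{j,a},S\mid\mathcal E)\le-0.1\,q/d.$$
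In either case, (5) and Lemma 1 yield $G_s\ge cq^4/d^3$. This holds on an interval of scales of length $\lambda\ge\sqrt w$, and $cq^4\sqrt w=cw^{0.492}\ge w^{0.49}$ for large $w$. ∎

## Appendix B: Proofs from Section 4

### B.1 Proof of Lemma 5

Write $f(s,w)$ for the probability to be bounded. Since $w\ge M^C$ and $M\ge2d$, we may assume that $w$ exceeds any fixed constant and any fixed power of $d$.

If $s\le-w/4$, then (2) gives $\Phi_s(\mu_0)\le\sqrt d\,e^{-w/4}\le w^{-\beta}$. Since $U_0=M\le e^{s+w}$, we have $f(s,w)=0$.

Otherwise put $w'=w^{1+\beta}$ and $s'=s+w/2-w'$. The pair $(s',w')$ satisfies the hypotheses of the lemma, because $e^{s'+w'}\ge e^{w/4}\ge M$. We will show that
$$f(s,w)\le f(s',w')+34w^{-\beta}.\tag{10}$$
This suffices. Under iteration, $w$ tends to infinity and $s'\le s-3w'/4$, so we eventually reach the first case. The added terms shrink by a factor $w^{-\beta^2}\le1/2$ at each step.

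To prove (10), let $\alpha=\zeta(s',w')$ and $\mathcal A=\{\alpha<N(s+w/2)\}$. Then $\Pr(\mathcal A)=1-f(s',w')$. All expectations and probabilities below are restricted to $\mathcal A$. Let $\sigma$ be the first $n\ge\alpha$ at which one of the following holds:

- (A) $\Phi_s(\mu_n)\le w^{-\beta}$;
- (B) $U_n>e^{s+w}$;
- (C) $\Phi_{s'}(\mu_n)\ge1/32$.

If $\sigma$ is finite and neither (B) nor (C) holds at $\sigma$, then $\zeta(s,w)<N(s+w)$. By the maximal inequality for nonnegative supermartingales, (C) has probability at most $32w^{-\beta}$. It remains to show that $\sigma$ is finite and that (B) has probability at most $2w^{-\beta}$.

*Step 1: the number of rounds.* Let $\alpha\le n<\sigma$. By (2), two draws from $\mu_n$ are within $e^{-s'}$ of each other with probability at least $7/8$. So some ball of that radius has mass at least $7/8$. Apply Lemma 3 with $R=e^{-s'}$ and $V=e^{s+w}$. The range of scales is a fixed interval of length at most $2w'$, and the weights are at most $d+C\log^4w$. Summing over $n$ and using (3),
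$$\mathbb E(\sigma-\alpha)\le Cw'(d+\log^4w)\le w^{1+2\beta}.\tag{11}$$

*Step 2: rounds with a narrow mode.* Put $W_n=U_n+e^{s+w/2}$ and
$$q_n=\Pr_{x,x'\sim\mu_n}\big(\|x-x'\|\le e^{\sqrt w}/W_n\big).$$
Call a round $n\in[\alpha,\sigma)$ *sharp* if $q_n\ge q=w^{-4\beta}$.

In a sharp round, some ball of radius $e^{\sqrt w}/W_n$ has mass at least $q$. The concentric ball of radius $e^{w/4}/W_n\le e^{-s-w/4}$ has mass at most $1-q$. Indeed, otherwise (2) would give $\Phi_s(\mu_n)\le2q+2e^{-w/4}\le w^{-\beta}$, which is (A).

Lemma 4 therefore applies with $V=W_n$. Since $W_n\le2e^{s+w}$, it gives $\int_s^{s+w}G_u(\mu_n)\,du\ge w^{0.49}/d^3$. By (3),
$$\mathbb E\,\#\{\text{sharp rounds}\}\le d^3w^{0.51}\le w^{0.6}.\tag{12}$$

*Step 3: the growth of $U_n$.* Let $Z_n=\log W_n-(s+w/2)$. Then $Z_n\ge0$ and $Z_\alpha\le\log2$. Given the next experiment, Lemma 2(b) shows that $W_{n+1}$ has mean at most $W_n+3dt$. With $y=3dt/W_n$, Jensen's inequality gives
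$$\mathbb E[Z_{n+1}-Z_n\mid\mathcal F_n]\le\mathbb E[\log(1+y)\mid\mathcal F_n]=\int_0^\infty\frac{\Pr(y>v\mid\mathcal F_n)}{1+v}\,dv.$$
The event $y>v$ implies $\|x-x'\|<3d/(vW_n)$. Its probability is at most $3d/v$ by Lemma 2(a), and at most $q_n$ when $v\ge w^{-2}$. Splitting the integral at $w^{-2}$ and $w^3$ bounds it by $2w^{-2}+4q_n\log w$.

Optional stopping, Fatou's lemma, (11) and (12) now give
$$\mathbb EZ_\sigma\le\log2+w^{1+2\beta}\big(2w^{-2}+4w^{-4\beta}\log w\big)+4w^{0.6}\log w\le w^{1-\beta}.$$
Under (B) we have $Z_\sigma\ge w/2$. By Markov's inequality, (B) has probability at most $2w^{-\beta}$. ∎

### B.2 Proof of Theorem 6 and Corollary 7

Let $w=\log K$, $s_*=\log(1/\epsilon)$ and $b=s_*+w$. We first bound $N(b)$.

For $n<N(b)$, apply Lemma 3 with $V=U_n$ and $R=\sqrt d$. All scales used lie in $\mathcal S=[-\log(3\sqrt d),\,b+C]$, which has length at most $2b$. The weights satisfy
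$$L(U_ne^{-s})^4\le\log^4(2+w)+\sum_{k\ge0}\log^4(2+2^{k+1}w)\,\mathbf 1\big[n\ge N(s+2^kw)\big].$$
Summing over $n$ gives $cN(b)\le(d+\log^4(2+w))X+X'$, where
$$X=\sum_{n\ge0}\int_{\mathcal S}G_s(\mu_n)\,ds,\qquad X'=\sum_{k\ge0}\log^4(2+2^{k+1}w)\int_{\mathcal S}\ \sum_{n\ge N(s+2^kw)}G_s(\mu_n)\,ds.$$

By (3), the part of $X$ from any stopping time onward has conditional mean at most $2b$. Apply Markov's inequality at the first rounds in which the partial sum exceeds $4b,8b,\dots$. This gives $\Pr(X>4kb)\le2^{-k}$ for every integer $k\ge1$.

For $X'$, take $s\in\mathcal S$ and $v\ge w$. Then (3) and Lemma 5 give
$$\mathbb E\sum_{n\ge N(s+v)}G_s(\mu_n)\le v^{-\beta}+\Pr\big(\zeta(s,v)\ge N(s+v)\big)\le Cv^{-\beta}.$$
Hence $\mathbb EX'\le Cbw^{-\beta/2}$, and $\Pr(X'>b)\le Cw^{-\beta/2}$. Taking $k=\lceil\log_2(10/\delta)\rceil$ and using the definition of $\bar n$,
$$\Pr(N(b)>\bar n)\le\delta/10+Cw^{-\beta/2}.$$

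Let $\tau$ be the number of experiments performed. It is finite, because every experiment has $t\ge\gamma/\sqrt d$. It is a stopping time once the next pair $(x,x')$ is added to $\mathcal F_n$. In this larger filtration $\mu_n$ is still the posterior, and $\Phi_{s_*}(\mu_n)$ is still a supermartingale by Lemma 1.

Write $\zeta=\zeta(s_*,w)$. If $\zeta<N(b)\le\bar n$, then $T_\zeta\le e^b\le\bar T$, and so $\zeta\le\tau$. By optional stopping and Lemma 5,
$$\mathbb E\,\Phi_{s_*}(\mu_\tau)\le w^{-\beta}+\Pr(\zeta>\tau)\le\delta/10+Cw^{-\beta/2}\le0.3\,\delta.$$
Given the history, $\theta$ and $\hat\theta$ are independent draws from $\mu_\tau$. The theorem now follows from (2).

For the corollary, take one of the two limits to be infinite, use $\log^4(2d)\le Cd$, and solve for $\epsilon$. The claims are trivial when the resulting $\epsilon$ exceeds $\sqrt d$. ∎

### B.3 Proof of Theorem 8

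(a) Under the uniform prior, $\mu_n$ is a product of densities $f_{n,j}$ that are smooth on $[0,1]$. Each bit at most doubles the expected supremum of $f_{n,1}$. The probability in question is therefore at most $2^{n+1}\epsilon$, which settles $d\le4$.

Let $d\ge5$. Define
$$F_{n,j}=\int_0^1\frac{(f_{n,j}')^2}{f_{n,j}},\qquad\Lambda_n=\sum_j(1+F_{n,j}),$$
so that $\Lambda_0=d$. A bit with law (1) has Fisher information $4t^2$. By the chain rule for Fisher information, an experiment of time $t$ increases each $F_{n,j}$ by $4t^2$ in expectation.

By Cauchy–Schwarz, $\sup f_{n,j}\le1+\sqrt{F_{n,j}}$. So at least $k=\lceil d/2\rceil\ge3$ coordinates have density at most $2\sqrt{\Lambda_n/d}$. The volume bound for a $k$-dimensional ball gives, for all $z$ and $\rho$,
$$\mu_n(B(z,\rho))\le\min\big\{1,(C\rho\sqrt{\Lambda_n}/d)^k\big\}\le(C\rho\sqrt{\Lambda_n}/d)^3.$$
Integrating this tail bound,
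$$\int\|\theta-z\|^{-2}\,\mu_n(d\theta)\le C\Lambda_n/d^2.\tag{13}$$

Taking $z=x$ shows that $\mathbb E[t^2\mid\mathcal F_n]\le C\Lambda_n/d^2$. Hence $\mathbb E[\Lambda_{n+1}\mid\mathcal F_n]\le(1+C/d)\Lambda_n$, and $\mathbb E\Lambda_n\le de^{Cn/d}$.

Taking $z=\hat\theta$ in (13) and applying Markov's inequality gives $\Pr(\|\hat\theta-\theta\|\le\epsilon)\le C\epsilon^2e^{Cn/d}$. A probability is at most its own square root, which gives the stated bound.

(b) By Lemma 2(b), $V_1(\mu_n)+2(\bar T-T_n)$ is a nonnegative supermartingale that starts at $2+2\bar T$. The final posterior therefore has $\mathbb EV_1\le2+2\bar T$. By Lemma 2(a), it puts mass at most $\epsilon V_1$ on $B(\hat\theta,\epsilon)$. ∎

## Appendix C: Proofs from Section 5

### C.1 Proof of Theorem 9

Constants may now depend on the family, including $d$, and on $\gamma$. Let $P_u(y)$ be the probability of outcome $y$ when $t(\theta-x)=u$. Let $\xi,\xi'$ be independent draws of the joint eigenvalues of $H_1,\dots,H_d$ in the state $\psi$, and put $\omega=\xi-\xi'$. Then
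$$P_u(0)=\big|\mathbb Ee^{-i\langle u,\xi\rangle}\big|^2=\mathbb E\cos\langle u,\omega\rangle.$$
The vector $\omega$ is bounded, and identifiability makes its covariance nonsingular. Each $P_u(y)$ is a finite trigonometric sum in $u$. So there is $\kappa\in(0,1)$ such that:

- (i) $1-P_u(0)\le\|u\|^2/\kappa$ for all $u$, and $1-P_u(0)\ge\kappa\|u\|^2$ when $\|u\|\le\kappa$;
- (ii) $\Pr(|\langle v,\omega\rangle|\ge\kappa\|v\|)\ge\kappa$ for all $v$;
- (iii) $\sum_y|\partial_jP_u(y)|\le1/\kappa$ for all $u$ and $j$.

Take $\gamma_0=\kappa/8$. Appendices B.1 and B.2 use the likelihood only through Lemmas 1–4, and they work for any fixed $\beta\in(0,1/2000]$. It suffices to check these four lemmas.

Lemma 1 is unchanged. By (iii), Lemma 2 holds with $t/\kappa$ in place of $2t$. In Case 2 of Lemma 3 we now have $0.8\gamma\le\|u\|\le1.2\gamma$, and (i) supplies both likelihood bounds used there. Two arguments need to be replaced.

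*Case 1 of Lemma 3.* Let $\eta>0$ be small. Since $\rho_2\le C\rho_1$, a covering argument gives a ball $B_0$ of radius $\eta\rho_1$ with $\mu(B_0\cap B_2)\ge c\eta^d$. With probability at least $c\eta^d$,
$$x\in B_0\cap B_2,\qquad x'\in B_3,\qquad\|x-x'\|\ge\rho_2.$$
Fix such an experiment. For $\theta\in B_2$ we have $\|u\|\le2\gamma\le\kappa$, and mass at least $1/4$ lies in $B_2\setminus B(x,\rho_1)$. By (i),
$$p:=\Pr(Y\ne0)\ge\kappa t^2\rho_1^2/4\ge c.$$
Take $r\in[\eta\rho_1,2\eta\rho_1]$, so that $\mu h_x\ge c\eta^d$. If $\|\theta-x\|\le\kappa\rho_1/4$, then (i) gives $\Pr(Y\ne0\mid\theta)\le p/4$. Otherwise $h_x(\theta)\le e^{-\kappa^2/(64\eta^2)}$. For a small enough constant $\eta$,
$$\mathbb E[h_x(\theta)\mid Y\ne0]\le\tfrac14\mu h_x+e^{-\kappa^2/(64\eta^2)}\le\tfrac12\mu h_x.$$
By (4) and Lemma 1, $G_s\ge c$ on an interval of scales of length $\log2$.

*Lemma 4.* Isolate a mode as in Appendix A.4, with $1+\kappa/32$ in place of $1.01$. This is possible once $\beta$ is small enough. It gives $B$, $m$, $\lambda$ and $h$ with $\mu|h-\mathbf 1_B|\le\kappa m/16$ and $\mu(1-h)\ge q/2$.

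Let $B^\circ$ be a smallest ball with $\mu(B\cap B^\circ)=(1-\kappa/16)m$, and let $\rho^\circ$ be its radius. Define
$$\mathcal E=\{x\in B\cap B^\circ,\ x'\in B\setminus B(x,\rho^\circ)\},\qquad S=\mathbf 1[Y=0],\qquad g(\theta)=\mathbb E[S\mid\theta,\mathcal E].$$
For each $x$, the allowed set for $x'$ has mass at least $\kappa m/16$. Thus $\Pr(\mathcal E)\ge cq^2$.

For $\theta\in B^\circ$ we have $\|u\|\le2\gamma$, so (i) gives $g(\theta)\ge1-\kappa/16$. Hence $\mu(h(1-g))\le3\kappa m/16$, and
$$\mu(hg)\ge(1-\kappa/4)\,\mu h.$$

Now suppose $\|\theta-z\|\ge e^{2.5\lambda}/V$, and fix $x$. By (ii), with probability at least $\kappa$ the frequency $\nu=\gamma\langle\theta-x,\omega\rangle$ satisfies $|\nu|\ge ce^{2.5\lambda}/V$. For such $\omega$, apply Lemma 2(c) to the convex sets $B$ and $B\cap B(x,\rho^\circ)$ and subtract. The conditional mean of $\cos(\nu/\|x'-x\|)$ is then at most $Ce^{-\lambda/2}/q$. So $g(\theta)\le1-3\kappa/4$ for large $w$.

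All remaining $\theta$ have $1-h(\theta)\le e^{-\lambda}$. Therefore
$$\mu((1-h)g)\le(1-\kappa/2)\,\mu(1-h).$$
The last two displays give $\operatorname{Cov}(h,S\mid\mathcal E)\ge(\kappa/4)\,\mu h\,\mu(1-h)\ge cq^2$. By (5) and Lemma 1, $G_s\ge cq^6$ on an interval of scales of length at least $\sqrt w$. For small $\beta$ and large $w$, the integral is at least $w^{0.49}$, as required. ∎
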